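\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{fullpage}

\newcommand{\mincov}{{\sf mincov}}
\newcommand{\maxcov}{{\sf maxcov}}
\newcommand{\cov}{{\sf cov}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\begin{document}

\begin{frontmatter}

\title{Pruning random reads to nearly constant coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Read pruning asks for a subset of a given set of intervals that covers every position of a genome at least $t$ and at most $k$ times. We ask how deeply a genome must be sequenced for such a subset to exist. The reads have equal length, their starts form a Poisson process, and the genome is $N\to\infty$ read lengths long. For the narrowest attainable range, $k=t+1$, we find the sharp threshold for every $t=t(N)$. It is governed by the largest eigenvalue of a complex Wishart matrix. When $t/\ln N\to\infty$ it equals $4t$, four times the depth needed without the upper bound. In the same regime, a fixed slack $d=k-t$ replaces the factor $4$ by a constant between $1+2/d$ and $1+7/d$. For fixed $t$ and $k$ we obtain the exact limit law, which takes three different forms, for $d=1$, $d=2$ and $d\geq3$. Finally, for fixed $k$ and any bounded distribution of read lengths, we show that with high probability pruning can preserve the minimum coverage of the input up to the value $k-3$. For $k\geq5$ this value cannot be raised to $k-2$.
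\end{abstract}

\begin{keyword}
Interval scheduling \sep read pruning \sep random coverings \sep exclusion process \sep Wishart matrices
\end{keyword}

\end{frontmatter}

\section{Introduction}

Covering a segment by random intervals is a classical problem in geometric probability. Since the work of Lander and Waterman~\cite{LW} it has been the standard model for planning a sequencing experiment: the intervals are the reads, and their average number over a position is the \emph{depth}. On a genome that is $N$ read lengths long, covering every position a fixed number $t$ of times takes depth $\ln N+t\ln\ln N+O(1)$, as shown by Flatto~\cite{Flatto} and, also for random lengths, by Janson~\cite{Janson}. Coverage bounds of this kind serve as the benchmark for harder tasks, such as assembly~\cite{MBT}.

Some applications also need an upper bound on the coverage. M\"akinen, Staneva, Tomescu and Valenzuela~\cite{MSTV} introduced the problem of selecting a subset of the reads whose maximum coverage is at most $k$ and whose minimum coverage $\OPT$ is largest. They reduced it to max-flows, so it can now be solved in almost linear time~\cite{CKL}. They also showed that the minimum coverage of any input can be preserved up to the value $\lfloor k/2\rfloor$. These are worst-case results, whereas the reads of an experiment are random. Here we ask which value $\OPT$ takes on random reads, or equivalently, which depth makes a prescribed coverage range attainable. We are not aware of earlier work on this question.

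For reads of equal length, the answer comes from a particle system. We cut the genome into pieces of one read length and let the read starts in each piece act as the clock of one bond of an exclusion process. The attainable coverage is then controlled by the current of this process. For example, suppose that $k$ grows faster than $\ln N$. Then the best possible value $\OPT=k-1$ is reached at depth $4k$, because the maximal current of the totally asymmetric simple exclusion process (TASEP) is $1/4$. At depth $(1+\eps)k$ we already have $\OPT\geq k-1-7/\eps$ with high probability.

We use the results of Rost~\cite{Rost}, Johansson~\cite{Joh} and Basu and Ganguly~\cite{BG} on TASEP and Wishart matrices. Wider coverage ranges lead to the exclusion process with several particles per site, studied by Sepp\"al\"ainen~\cite{Sep}; see also~\cite{Martin} on queues with finite buffers.

We proceed as follows. Sec.~\ref{sec:model} defines the model. In Sec.~\ref{sec:tours} we characterize the feasible instances with equal read lengths by a family of shortest paths, and in Sec.~\ref{sec:wishart} we relate these paths to Wishart matrices. In Sec.~\ref{sec:thresholds} we derive the sharp threshold for the range $[t,t+1]$ and every $t$, and for the range $[t,t+d]$ when $d$ is fixed and $t/\ln N\to\infty$. For $d\geq2$ we bound the constant in this threshold but do not compute it. Sec.~\ref{sec:fixed} gives the exact limit laws for fixed $t$ and $k$. In Sec.~\ref{sec:lengths} we allow any bounded distribution of read lengths, and show that for fixed $k$ the value $\lfloor k/2\rfloor$ above can be replaced by $k-3$ with high probability.

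\section{Random reads, pruning and sequencing depth\label{sec:model}}

The haplotype phasing algorithm of~\cite{Pat} takes time exponential in the maximum coverage, while its accuracy suffers wherever the coverage is low. One would therefore like the coverage to be as flat as possible. Pruning can only discard reads, so a flat coverage has to be paid for by sequencing more. We want to know this price.

We take the read length as the unit, and the genome is $[0,N)$ for a positive integer $N$. Let $X$ be a Poisson process of rate $c$ on $\mathbb{R}$. Every $x\in X\cap(-1,N)$ gives a read $[x,x+1)\cap[0,N)$, and $S$ is the set of these reads. As in~\cite{MSTV}, $\cov_{S'}(p)$ is the number of reads of $S'\subseteq S$ containing $p$, and $\mincov(S')$ and $\maxcov(S')$ are its extreme values over $p\in[0,N)$. The mean of $\cov_S(p)$ is the depth $c$.

Given integers $1\leq t\leq k$, we say that $[t,k]$ is \emph{feasible} if some $S'\subseteq S$ has $\mincov(S')\geq t$ and $\maxcov(S')\leq k$. We call $d=k-t$ the \emph{slack}. For a given $k$, $\OPT$ is the largest $t$ such that $[t,k]$ is feasible, or $0$ if there is none.

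\begin{framed}
\begin{problem}[Sequencing depth for bounded coverage]\ \newline
\label{prob:main}
\noindent{\rm\textbf{INPUT.}} A genome length $N$ and integers $1\leq t\leq k$.\\
\noindent{\rm\textbf{TASK.}} Determine the depths $c$ at which $[t,k]$ is likely to be feasible.
\end{problem}
\end{framed}

Almost surely $X$ contains no integer and no two points at integer distance, and we assume this throughout. In particular no read starts where another one ends. A selected read covering $0$ ends in $(0,1)$, and the coverage drops there. Hence $\OPT\leq k-1$, and from now on $d\geq1$.

An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $N\to\infty$; the other parameters may depend on $N$. The probability of feasibility is nondecreasing in $c$. We call $c_0$ a \emph{threshold} for $[t,k]$ if, for every fixed $\eps>0$, the range is feasible w.h.p.\ when $c\geq(1+\eps)c_0$ and infeasible w.h.p.\ when $c\leq(1-\eps)c_0$.

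\section{The reduction to tours\label{sec:tours}}

In this section we describe the obstructions to feasibility. For $i\in\mathbb{Z}$, let \emph{row} $i$ be the set $X_i=\{\theta\in(0,1): i+\theta\in X\}$. We think of $\theta$ as time. The rows are independent Poisson processes of rate $c$, and no two of them have a point at the same time.

A \emph{route} of duration $\theta$ from row $a$ to row $b$ consists of rows $a=i_0,i_1,\dots,i_m=b$ with $|i_l-i_{l-1}|=1$, and times $0=\theta_0\leq\theta_1\leq\dots\leq\theta_{m+1}=\theta$. It \emph{meets} the points of $X_{i_l}\cap(\theta_l,\theta_{l+1}]$, for $0\leq l\leq m$. Its \emph{cost} is the number of points that it meets, plus $d$ for every up step, that is, for every $l$ with $i_l=i_{l-1}+1$. Down steps are free. A route is \emph{inner} if it uses only the rows $-1,\dots,N-1$.

A \emph{tour at $z$} is a route of duration $1$ from row $z$ to row $z-1$. On the genome, it starts and ends at position $z$. An inner tour without up steps scans one window $(p-1,p]$, so its cost is the coverage of $p$. The theorem below says that the remaining tours account exactly for the upper bound $k$. Its proof uses two standard devices: difference constraints on prefix sums, as in~\cite{BOR}, and the uncrossing argument for Monge matrices~\cite{Hoffman}.

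\begin{theorem}\label{thm:tours}
For reads of equal length, $[t,t+d]$ is feasible if and only if every inner tour has cost at least $t$.
\end{theorem}

\begin{proof}
Call a family of functions $H_i:[0,1]\to\mathbb{Z}$, $-1\leq i\leq N-1$, a \emph{height function} if
\begin{equation}\label{eq:height}
0\leq H_i(\theta')-H_i(\theta)\leq|X_i\cap(\theta,\theta']|
\qquad\text{and}\qquad
0\leq H_i(\theta)-H_{i-1}(\theta)\leq d
\end{equation}
for all $\theta\leq\theta'$ and all indices in range. Call it \emph{closed} if $H_{i-1}(1)=H_i(0)+t$ for $0\leq i\leq N-1$.

Put $F(i+\theta)=H_i(\theta)+ti$. Closedness says that $F$ is well defined on $[-1,N]$. The first condition in~\eqref{eq:height} then says that $F(y)-F(x)=|Y\cap(x,y]|$ for some $Y\subseteq X$ and all $x\leq y$. The second says that $t\leq F(p)-F(p-1)\leq t+d$ for $p\in[0,N]$. For $p<N$ this difference is the coverage of $p$ by the reads starting in $Y$, and the case $p=N$ adds nothing because $X$ contains no integer. Thus $[t,t+d]$ is feasible if and only if a closed height function exists.

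Suppose first that $H$ is a closed height function. By~\eqref{eq:height}, the increase of $H$ along an inner route is at most the cost of the route. An inner tour at $z$ therefore costs at least $H_{z-1}(1)-H_z(0)=t$.

Suppose now that all inner tours cost at least $t$. Let $D_\theta(a,i)$ be the least cost of an inner route of duration $\theta$ from $a$ to $i$. For fixed $a$ this is a height function. Indeed, we can shorten a route by replacing every $\theta_l$ with $\min(\theta_l,\theta)$, prolong its stay in the last row, or append a step.

For $a\leq a'$ and $b\leq b'$ we have
\begin{equation}\label{eq:monge}
D_1(a,b)+D_1(a',b')\leq D_1(a,b')+D_1(a',b).
\end{equation}
To see this, take optimal routes from $a$ to $b'$ and from $a'$ to $b$, and perform their steps one at a time, in order of time. The difference of their rows changes by one at each step, and it goes from at most $0$ to at least $0$. At some stage it is $0$, and exchanging the remaining parts of the routes gives~\eqref{eq:monge}.

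Let $Q(a,z)=D_1(a,z-1)-t$ for $0\leq a\leq N-1$ and $0\leq z\leq N$, and regard $Q(a,z)$ as the weight of an arc $(a,z)$. By assumption $Q(z,z)\geq0$. If $\sigma$ permutes a subset of $\{0,\dots,N-1\}$, then removing its inversions by~\eqref{eq:monge} shows that $\sum_zQ(z,\sigma(z))\geq\sum_zQ(z,z)\geq0$. Hence there is no negative cycle.

Let $u(z)$ be the least weight of a walk that has at least one arc and ends at $z$. Then
\[
u(z)\leq u(a)+Q(a,z)\qquad\text{and}\qquad 0\leq u(z)-u(z-1)\leq d .
\]
The second property follows by changing the last vertex of a walk, since it holds for each $Q(a,\cdot)$. Define
\[
H_i(\theta)=\min\Big\{u(i+1)+t,\ \min_{0\leq a\leq N-1}\big(u(a)+D_\theta(a,i)\big)\Big\}.
\]
This is a minimum of height functions, so it is a height function. The first property of $u$ gives $H_{i-1}(1)=u(i)+t$. Since $D_0(a,i)=d\max(i-a,0)$, the second gives $H_i(0)=u(i)$ for $0\leq i\leq N-1$. Thus $H$ is closed.
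\end{proof}

Let $A_z$ be the event that some tour at $z$, inner or not, costs less than $t$. Its probability does not depend on $z$, and we denote it by $\pi=\pi_{t,d}(c)$. Such a tour has at most $t-1$ up steps and at most $t$ down steps, so it stays in the $2t$ rows $z-t,\dots,z+t-1$.

If none of $A_0,\dots,A_{N-1}$ occurs, the range is feasible. These events are decreasing in $X$, so the Harris inequality~\cite[Theorem 20.4]{LP} applies to them. Conversely, the $N+1$ inner rows contain $\lfloor(N+1)/(2t)\rfloor$ disjoint blocks of $2t$ consecutive rows. They give as many independent events $A_z$, each of which rules out feasibility. This proves the following bounds.

\begin{corollary}\label{cor:sandwich}
For reads of equal length and all $N,t,d,c$,
\[
1-N\pi\ \leq\ (1-\pi)^N\ \leq\ \PP\big([t,t+d]\text{ is feasible}\big)\ \leq\ (1-\pi)^{\lfloor(N+1)/(2t)\rfloor}.
\]
\end{corollary}

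\section{Tours and Wishart matrices\label{sec:wishart}}

We now compute $\pi$ for $d=1$ and bound it for every $d$. Let $W$ be an $m\times n$ matrix of independent standard complex Gaussians, and let $\Lambda_{m,n}$ be the largest eigenvalue of $WW^*$.

Recall that in TASEP each site of $\mathbb{Z}$ holds at most one particle, and a particle jumps one site to the left, at rate $c$, whenever that site is empty. We start with particles on the sites $1,2,\dots$, and number them by their initial sites. We need three known facts.

\begin{itemize}
\item[(W1)] The probability that particle $m$ has made fewer than $n$ jumps by time $1$ is $\PP(\Lambda_{m,n}>c)$. Equivalently, $\Lambda_{m,n}$ is distributed as the last passage time across an $m\times n$ array of independent exponential weights of mean one~\cite[Proposition 1.4 and Remark 1.5]{Joh}.
\item[(W2)] If $m,n\to\infty$ and $m/n$ has a finite positive limit, then $\Lambda_{m,n}/(\sqrt m+\sqrt n)^2$ tends to $1$ in probability, and so does its mean~\cite{Rost}, \cite[Theorem 1.6]{Joh}.
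\item[(W3)] Uniformly for $x$ in compact subsets of $(4,\infty)$, we have $\ln\PP(\Lambda_{n,n}>xn)=-nI(x)-\ln n+O(1)$ as $n\to\infty$~\cite[Theorem 1.3]{BG}. In closed form, the rate function is
\[
I(x)=\int_4^x\sqrt{1-4/y}\;\mathrm{d}y=\sqrt{x(x-4)}-4\ln\frac{\sqrt x+\sqrt{x-4}}{2}.
\]
\end{itemize}

Last passage times are superadditive, so (W1) and (W2) give $\EE\Lambda_{m,n}\leq(\sqrt m+\sqrt n)^2$ for all $m,n$. The norm $\sqrt{\Lambda_{m,n}}$ of $W$ is a $1$-Lipschitz function of independent real Gaussians of variance $1/2$. Gaussian concentration thus gives the standard bound
\begin{equation}\label{eq:tail}
\PP\big(\sqrt{\Lambda_{m,n}}>\sqrt m+\sqrt n+s\big)\leq e^{-s^2}\qquad(s\geq0).
\end{equation}

\begin{theorem}\label{thm:wishart}
For all $t\geq1$ and $c>0$ we have $\pi_{t,1}(c)=\PP(\Lambda_{t,t+1}>c)$.
\end{theorem}

\begin{proof}
For $i\in\mathbb{Z}$, let $h_i(\theta)$ be the least cost of any route of duration $\theta$ from row $0$ to row $i$. As before, $h$ satisfies~\eqref{eq:height}, now with $d=1$. In particular, $h_i$ changes only at points $\theta\in X_i$. At such a point,
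\[
h_i(\theta)=\min\{h_i(\theta-)+1,\ h_{i+1}(\theta),\ h_{i-1}(\theta)+1\}.
\]
The inequality $\leq$ is contained in~\eqref{eq:height}. For the converse, an optimal route either makes its last step at time $\theta$, from row $i+1$ or $i-1$, or it is already in row $i$ and pays for the point.

Say that site $i$ is occupied if $h_i-h_{i-1}=1$. Since $h_i(0)=\max(i,0)$, the occupied sites are initially $1,2,\dots$. By the recursion, $h_i$ increases at a point of $X_i$ exactly when site $i+1$ is occupied and site $i$ is empty, and the increase moves a particle from $i+1$ to $i$. This is the usual construction of TASEP from independent Poisson clocks on the bonds.

The least cost of a tour at $0$ is $h_{-1}(1)$, the number of particles that have jumped from $0$ to $-1$ by time $1$. It is less than $t$ if and only if particle $t$ has made fewer than $t+1$ jumps. Now apply (W1).
\end{proof}

For larger slack we have no exact formula. We instead fix the sequence of rows of a tour and optimize only over the times. The sequence may repeat rows, and the next lemma shows that this can only make a cheap route less likely. The comparison is in the spirit of Slepian's inequality.

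\begin{lemma}\label{lem:sequence}
Fix the sequence of rows $i_1,\dots,i_m$ of a route of duration $1$. The probability that its times can be chosen so that it meets fewer than $n$ points is at most $\PP(\Lambda_{m,n}>c)$. Equality holds if the rows are distinct.
\end{lemma}

\begin{proof}
Suppose first that the rows are distinct. Let $g_l(\theta)$ be the least number of points met by a route of duration $\theta$ through $i_1,\dots,i_l$, and let $g_0=\infty$. The function $g_l$ changes only at points of row $i_l$, where it becomes $\min(g_l+1,g_{l-1})$. Hence $g_l$ evolves as the number of jumps of particle $l$ in TASEP, and (W1) gives the equality.

In the general case, restrict the times to multiples of $1/q$. Let $\xi_{l,r}$ be the number of points of row $i_l$ in the $r$th time slot. The columns $(\xi_{l,r})_{l\leq m}$ are independent, and each choice of times uses exactly one entry from each column. Let $E$ be the event that every choice meets at least $n$ points.

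If all columns but the $r$th are fixed, $E$ has the form $\{\xi_{l,r}\geq a_l\text{ for all }l\}$. A group of indices $l$ with the same row $i_l$ contributes the factor $\min_l\PP(\xi_{l,r}\geq a_l)$ to its probability. This is at least $\prod_l\PP(\xi_{l,r}\geq a_l)$. So making the entries of one column independent does not increase $\PP(E)$. After doing so in every column, we have the array of $m$ distinct rows.

Finally, in both models, almost surely every slot contains at most one point of the rows involved once $q$ is large. The restriction on the times then does not change the minimum. Letting $q\to\infty$ completes the proof.
\end{proof}

A tour with $j$ up steps has $j+1$ down steps, so there are $\binom{2j+1}{j}\leq4^j$ choices for its sequence of $2j+2$ rows. By Lemma~\ref{lem:sequence},
\[
\pi\leq\sum_{0\leq j<t/d}4^j\,\PP(\Lambda_{2j+2,\,t-dj}>c).
\]
Suppose that $\sqrt c\geq\sqrt{(1+7/d)t}+\sqrt2+s$ with $s\geq0$. The Cauchy--Schwarz inequality gives $\sqrt{t-dj}+\sqrt{7j}\leq\sqrt{(1+7/d)t}$, and therefore
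\[
\sqrt c-\sqrt{t-dj}-\sqrt{2j+2}\ \geq\ (\sqrt7-\sqrt2)\sqrt j+s .
\]
Since $(\sqrt7-\sqrt2)^2>3/2$, inequality~\eqref{eq:tail} yields
\begin{equation}\label{eq:pi}
\pi\leq e^{-s^2}\sum_{j\geq0}(4e^{-3/2})^j\leq10e^{-s^2}.
\end{equation}
Together with Corollary~\ref{cor:sandwich}, this gives an explicit sufficient depth.

\begin{theorem}\label{thm:sufficient}
Consider reads of equal length, any $N,t,d\geq1$ and any $\delta\in(0,1)$. The range $[t,t+d]$ is feasible with probability at least $1-\delta$ whenever
\[
\sqrt c\ \geq\ \sqrt{(1+7/d)\,t}+\sqrt{\ln(10N/\delta)}+\sqrt2 .
\]
\end{theorem}

\section{Sharp thresholds\label{sec:thresholds}}

We begin with the case $t/\ln N\to\infty$. Without an upper bound on the coverage, depth $(1+o(1))t$ is then enough, for instance by Theorem~\ref{thm:sufficient} with $d\to\infty$. A fixed slack costs a constant factor.

The reciprocal $\gamma_d$ of this factor is a current of the exclusion process with at most $d$ particles per site. Its existence and the upper bound on it are in substance contained in~\cite{Sep}. We include direct arguments for both.

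\begin{theorem}\label{thm:high}
There are constants $\alpha_1,\alpha_2,\dots$ with
\[
\alpha_1=4\qquad\text{and}\qquad1+\frac2d\leq\alpha_d\leq1+\frac7d
\]
such that the following holds for reads of equal length. If $d$ is fixed and $t/\ln N\to\infty$, then $\alpha_dt$ is a threshold for $[t,t+d]$.
\end{theorem}

\begin{proof}
In this proof we rescale time so that the rows have rate $1$ and tours have duration $c$. Let $R(c)$ be the least cost of a route of duration $c$ from row $0$ to row $0$, and let $T(c)$ be the least cost of a tour at $0$. Then $T(c)\leq R(c)\leq T(c)+d$. Routes can be concatenated, so $\EE R(c)$ is subadditive, and
\[
\gamma_d=\lim_{c\to\infty}\EE R(c)/c=\inf_{c>0}\EE R(c)/c
\]
exists.

We use the following inequality of Wu~\cite[Proposition 3.1]{Wu}; see also~\cite[Section 1.2]{BP}. Let $f$ be a function of a Poisson process that never increases when a point is added. If the squared change caused by adding a point has integral at most $v$ against the intensity measure, then $\PP(f\geq\EE f+r)\leq e^{-r^2/(2v)}$. Adding a point raises $R(c)$ by $0$ or $1$, and by $0$ unless the point lies on a fixed optimal route. Thus $f=-R(c)$ satisfies the assumption with $v=c$, and
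\begin{equation}\label{eq:conc}
\PP\big(R(c)\leq(\gamma_d-\eps)c\big)\leq e^{-\eps^2c/2}.
\end{equation}

Next we estimate $\gamma_d$, letting $c\to\infty$. By~\eqref{eq:pi}, $T(c)\geq\lfloor(1-\eps)cd/(d+7)\rfloor$ with probability tending to $1$. Hence $\gamma_d\geq d/(d+7)$. For an upper bound, let
\[
j=\Big\lceil(1+\eps)\frac{2c}{(d+2)^2}\Big\rceil,\qquad n=\Big\lceil(1+\eps)\frac{cd^2}{2(d+2)^2}\Big\rceil,
\]
so that $(\sqrt j+\sqrt n)^2\geq(1+\eps)c/2$. By Lemma~\ref{lem:sequence} and (W2), with probability tending to $1$ a route can climb from row $0$ to row $j$ in the first half of the time and descend in the second half, meeting fewer than $n$ points in each half. Its cost is at most $2n+dj=(1+\eps)cd/(d+2)+O(1)$. By~\eqref{eq:conc}, $\gamma_d\leq d/(d+2)$.

For $d=1$, Theorem~\ref{thm:wishart} and (W2) show that $T(c)/c\to1/4$ in probability. This gives $\gamma_1\geq1/4$, and with~\eqref{eq:conc} also $\gamma_1\leq1/4$. We set $\alpha_d=1/\gamma_d$.

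If $c=(1+\eps)\alpha_dt$, then~\eqref{eq:conc} gives $\pi\leq\PP(R(c)<t+d)=e^{-\Omega(t)}=o(1/N)$. By Corollary~\ref{cor:sandwich}, the range is feasible w.h.p.

Finally, let $c=(1-\eps)\alpha_dt$. Fix $\ell$ with $\EE R(\ell)<(1+\eps)\gamma_d\ell$. By dominated convergence, there is a $b\geq1$ such that this inequality still holds when routes are confined to the rows $-b,\dots,b$. Shift these rows to $0,\dots,2b$, which are inner for large $N$. Concatenate optimal confined routes from row $b$ to itself over $\lceil c/\ell\rceil$ consecutive periods, shorten the result to duration $c$, and append a down step. By the law of large numbers, this inner tour costs at most $(1-\eps^2+o(1))t<t$ w.h.p. By Theorem~\ref{thm:tours}, the range is infeasible.
\end{proof}

Applying the theorem with $t=k-d$, for finitely many $d$, determines the optimum of the problem of~\cite{MSTV}.

\begin{corollary}
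Consider reads of equal length, with $k/\ln N\to\infty$ and $c/k\to\alpha\in(1,\infty)$. Then w.h.p.
\[
\frac{2}{\alpha-1}\ \leq\ k-\OPT\ \leq\ \frac{7}{\alpha-1}+1 .
\]
If $\alpha$ is not one of the constants $\alpha_d$, then w.h.p.\ $k-\OPT=\min\{d:\alpha_d<\alpha\}$.
\end{corollary}

For slack one, no assumption on $t$ is needed. This covers the case $k=\Theta(\ln N)$, in which the factor $2^k$ in the running time of~\cite{Pat} is polynomial in $N$. Note that $I$ is an increasing bijection from $[4,\infty)$ to $[0,\infty)$, and that $I(x)\sim x$ as $x\to\infty$.

\begin{theorem}\label{thm:one}
For reads of equal length and every $t=t(N)\geq1$, the depth
\[
c^*=t\cdot I^{-1}\Big(\frac{\ln N}{t}\Big)
\]
is a threshold for $[t,t+1]$. If $t=\Theta(\ln N)$, then the range is feasible w.h.p.\ at depth $c^*$, and infeasible w.h.p.\ at depth $c^*-K\ln\ln N$ for a large enough constant $K$.
\end{theorem}

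\begin{proof}
Suppose first that $t=\Theta(\ln N)$. For $c=c^*-O(\ln t)$, the ratio $c/t$ eventually stays in a compact subset of $(4,\infty)$. By Theorem~\ref{thm:wishart},
\[
\PP(\Lambda_{t,t}>c)\leq\pi\leq\PP(\Lambda_{t+1,t+1}>c),
\]
so (W3) gives $\pi=\Theta(e^{-tI(c/t)}/t)$. At $c=c^*$ we obtain $N\pi=O(1/t)$. The derivative $I'$ is bounded away from $0$ on the compact set, so at $c=c^*-K\ln\ln N$ we obtain $N\pi/t\to\infty$ if $K$ is large. Corollary~\ref{cor:sandwich} proves both claims in this case.

By passing to subsequences, two cases remain. If $t/\ln N\to\infty$, then $c^*\sim4t$ and Theorem~\ref{thm:high} applies. If $t/\ln N\to0$, then $c^*\sim\ln N$, and depth $(1+\eps)\ln N$ suffices by Theorem~\ref{thm:sufficient}. An empty row gives a tour of cost $0$, so at depth $(1-\eps)\ln N$ we have $\pi\geq e^{-c}=N^{\eps-1}$. Then $N\pi/t\to\infty$, and Corollary~\ref{cor:sandwich} gives infeasibility.
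\end{proof}

\section{Limit laws for fixed coverage bounds\label{sec:fixed}}

For fixed $t$ and $k$ the threshold is $\ln N$, and the price of the upper bound appears in lower-order terms. The benchmark is Janson's theorem~\cite[Theorem 1.1]{Janson} in dimension one. If the read lengths are independent, identically distributed, bounded and of mean $1$, and if $c=\ln N+t\ln\ln N+y$ with $t$ and $y$ fixed, then
\begin{equation}\label{eq:janson}
\PP(\mincov(S)\geq t)\to\exp\big(-e^{-y}/(t-1)!\big).
\end{equation}
To obtain its counterpart for pruning, we encode tours by words.

A word $w=w_1\dots w_m$ over $\{-1,0,+1\}$ is \emph{admissible} if its letters sum to $-1$ and its number of zeros, plus $d$ times its number of letters $+1$, is less than $t$. The \emph{walk of $w$ from $z$} starts in row $z$ at time $\tau_0=0$. For $l=1,\dots,m+1$, it waits until the first point $\tau_l>\tau_{l-1}$ of its current row and then, if $l\leq m$, adds $w_l$ to its row number. So that all these times exist, we extend the rows beyond time $1$ by independent Poisson points.

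By the strong Markov property, the differences $\tau_l-\tau_{l-1}$ are independent exponentials of rate $c$. We say that $w$ \emph{survives} from $z$ if $\tau_{m+1}>1$. As $c\to\infty$, this has probability
\begin{equation}\label{eq:survive}
e^{-c}\sum_{l\leq m}\frac{c^l}{l!}\sim\frac{c^me^{-c}}{m!}.
\end{equation}

\begin{lemma}\label{lem:words}
Almost surely, $A_z$ occurs if and only if some admissible word survives from $z$.
\end{lemma}

\begin{proof}
Given a surviving admissible word, perform each step $w_l\neq0$ just before time $\tau_l$, or at time $1$ if $\tau_l>1$. The resulting tour meets only points $\tau_l$ with $w_l=0$, so it costs less than $t$.

Conversely, take a tour at $z$ of cost less than $t$. We follow its sequence of rows with a delay. When we reach a point $\theta$ of our current row, we compare our number of steps with the number that the tour made before time $\theta$. If we are behind, we take the next step of the sequence and write its sign. Otherwise we write $0$. We never get ahead of the tour, so every $0$ corresponds to a point that the tour also meets. At time $1$ we append the signs of the unused steps. The word obtained is admissible and survives.
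\end{proof}

Let $\mathrm{Mot}_n=\sum_j\frac{1}{j+1}\binom{2j}{j}\binom{n}{2j}$ be the Motzkin numbers, which are $1,1,2,4,9,21,\dots$ for $n=0,1,2,\dots$.

\begin{theorem}\label{thm:fixed}
Fix $t,d\geq1$ and $y\in\mathbb{R}$, and define $M$ and $\kappa$ by the following table.
\[
\renewcommand{\arraystretch}{2}
\begin{array}{c|ccc}
 & d=1 & d=2 & d\geq3\\\hline
M & 2t-1 & t & t\\
\kappa & \ \dfrac{1}{t!\,(t-1)!}\ & \ \dfrac{\mathrm{Mot}_{t-1}}{(t-1)!}\ & \ \dfrac{1}{(t-1)!}
\end{array}
\]
For reads of equal length and $c=\ln N+M\ln\ln N+y$, the probability that $[t,t+d]$ is feasible tends to $\exp(-\kappa e^{-y})$.
\end{theorem}

\begin{proof}
An admissible word with $j$ letters $+1$ has $j+1$ letters $-1$ and at most $t-1-dj$ zeros. Its length is thus at most $t+(2-d)j$, where $dj\leq t-1$.

For $d=1$, the longest admissible words are the $\binom{2t-1}{t}$ words with $j=t-1$ and no zeros. For $d\geq3$, they are the $t$ words with $j=0$ and $t-1$ zeros. For $d=2$, they are all the words of length $t$ and sum $-1$, whose number is
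\[
\sum_j\frac{t!}{j!\,(j+1)!\,(t-1-2j)!}=t\cdot\mathrm{Mot}_{t-1}.
\]
In each case the longest admissible words have length $M$, and there are $\kappa M!$ of them.

For such a word $w$, let $B_{z,w}$ be the event that $w$ survives from $z$ and that all of $\tau_1,\tau_2-\tau_1,\dots,\tau_M-\tau_{M-1},1-\tau_M$ are at least $c^{-1/2}$. Then
\[
\PP(B_{z,w})=\frac{c^Me^{-c}}{M!}\big(1-(M+1)c^{-1/2}\big)^M\sim\frac{e^{-y}}{M!\,N}.
\]
By Lemma~\ref{lem:words} and~\eqref{eq:survive}, we have $\PP(A_z)=O(1/N)$ and $\PP(A_z\setminus\bigcup_wB_{z,w})=o(1/N)$.

Let $Z$ count the events $B_{z,w}$ with $t\leq z\leq N-t$ that occur. For these $z$, every tour of cost less than $t$ is inner, and only $O(1)$ other values of $z$ have inner tours. By Theorem~\ref{thm:tours}, the probability of feasibility is $\PP(Z=0)+o(1)$. Moreover $\EE Z\to\kappa e^{-y}$.

It remains to show that these events do not cluster. Suppose that $B_{z,w}$ and $B_{z',w'}$ both occur, where $(z,w)\neq(z',w')$. The two walks then spend a period of length $c^{-1/2}$ within $[0,1]$ in different rows. This period begins at time $0$ if $z\neq z'$, and at the first letter where the words differ if $z=z'$.

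The waiting periods of the two walks up to time $1$ therefore form $2M+2$ open segments, in rows determined by $(z,w)$ and $(z',w')$, whose union has length at least $1+c^{-1/2}$ and contains no point. Shrink these segments so that their endpoints are multiples of $1/c$. This loses length $O(1/c)$ and leaves $c^{O(1)}$ possibilities, so
\[
\PP(B_{z,w}\cap B_{z',w'})\leq c^{O(1)}e^{-c-\sqrt c}=o(1/N).
\]

The event $B_{z,w}$ is independent of the family of all $B_{z',w'}$ with $|z-z'|\geq2t$. The Chen--Stein bound~\cite[Theorem 1]{AGG} states that $|\PP(Z=0)-e^{-\EE Z}|\leq b_1+b_2$. Here $b_1$ sums $\PP(B_{z,w})\PP(B_{z',w'})$ over the ordered pairs with $|z-z'|<2t$, and $b_2$ sums $\PP(B_{z,w}\cap B_{z',w'})$ over those pairs that also have $(z,w)\neq(z',w')$. There are $O(N)$ such pairs, so $b_1+b_2\to0$.
\end{proof}

Compared with~\eqref{eq:janson}, slack one thus costs an additional depth of $(t-1)\ln\ln N-\ln t!$. Slack two costs the constant $\ln\mathrm{Mot}_{t-1}$, and slack three costs nothing in the limit.

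\section{Reads of different lengths\label{sec:lengths}}

We finish by showing that the last conclusion does not depend on the reads having equal length. Fix a distribution on $(0,L]$ with mean $1$. Give every $x\in X$ an independent length from it, and let $S$ consist of the nonempty intersections of the resulting intervals with $[0,N)$. Tours are no longer available, so we work with the cuts of the flow network of~\cite{MSTV}.

The vertices of that network are the endpoints of the reads, a source and a sink. Each read gives an arc of capacity $1$ from its start to its end. Consecutive endpoints are joined, from left to right, by \emph{backbone} arcs of capacity $k-t$. Arcs of capacity $k$ lead from the source to the first endpoint and from the last endpoint to the sink. When $\mincov(S)\geq1$, these two endpoints are $0$ and $N$, and $[t,k]$ is feasible if and only if the max-flow has value $k$~\cite[Theorem 1]{MSTV}.

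\begin{theorem}\label{thm:lengths}
Fix $k$ and a bounded distribution of read lengths with mean $1$. For every depth $c=c(N)$, w.h.p.
\[
\OPT\geq\min\{\mincov(S),\,k-3\}.
\]
For every $k\geq5$ the statement becomes false if $k-3$ is replaced by $k-2$, even for reads of equal length.
\end{theorem}

\begin{proof}
Fix $1\leq t\leq k-3$ and let $d=k-t\geq3$. It suffices to show that the probability that $\mincov(S)\geq t$ while $[t,k]$ is infeasible tends to $0$. If $c<\ln N+(t-\frac12)\ln\ln N$, this follows from~\eqref{eq:janson} and monotonicity in $c$. So assume that $c$ is at least this value.

Consider a tuple $p_0\leq q_1\leq p_1\leq\dots\leq q_j\leq p_j$ in $[0,N)$. The \emph{value} of a read is the number of $p_l$ that it covers minus the number of $q_l$ that it covers. It lies in $\{-1,0,1\}$. Let $n_+$ be the number of reads of value $1$, and call the tuple \emph{bad} if $n_++dj<t$.

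Suppose that $\mincov(S)\geq t$ and that $[t,k]$ is infeasible. The network then has a cut of capacity less than $k$, whose source side contains $0$ and not $N$. The backbone arcs between the two sides alternately leave and enter the source side. Choosing a point inside each of them gives a tuple for which the reads of value $1$ are exactly those whose arcs leave the source side. The capacity of the cut is $n_++(j+1)d<k$, so the tuple is bad.

Take a bad tuple with the least $j$. We have $j\geq1$ because $\mincov(S)\geq t$, and $j<t$. Moreover, its consecutive points are at distance at most $L$. Otherwise no read covers points on both sides of some gap. The points on one side of that gap begin and end with a $p_l$, and they form a bad tuple with a smaller $j$.

Now round the points of the tuple down to multiples of $1/c$. For each $j$ there are $O(Nc^{2j+1})$ possible rounded tuples. Fix one of them. The expected sum of the values of all reads with respect to it is $(j+1)c-jc=c$, so the expected number of reads of value $1$ is at least $c$.

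Discard the reads that, before intersection with $[0,N)$, have an endpoint in one of the at most $2j+1$ rounding cells. Starts and ends both have rate $c$, so at most $4j+2$ reads are discarded in expectation. The number of remaining reads of value $1$ is Poisson with mean at least $c-4j-2$, and these reads have value $1$ for every tuple with the given rounding. The probability that some such tuple is bad is therefore $O(c^{t-1-dj}e^{-c})$.

Summing over the rounded tuples and over $1\leq j<t/d$, we obtain the bound
\[
\sum_jO\big(Nc^{\,t-(d-2)j}e^{-c}\big)=O\big(Nc^{\,t-1}e^{-c}\big)=o(1).
\]

For the last claim, take reads of equal length, $t=k-2\geq3$ and $c=\ln N+t\ln\ln N$. Since $\mathrm{Mot}_{t-1}>1$, Theorem~\ref{thm:fixed} and~\eqref{eq:janson} show that the event $\OPT<k-2\leq\mincov(S)$ has a positive limiting probability.
\end{proof}

\end{document}
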